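# Counting correlated memories with a Hebbian sketch

Claude

*Autonomous unpublished manuscript*

A circuit that counts how often a stimulus has occurred must not be misled by stimuli that resemble it. The neural count sketch of Dasgupta, Hattori and Navlakha encodes stimuli by random projection and winner-take-all competition, and stores their counts in Hebbian synapses. For Gaussian projections and $n$ unit-length observations, its guarantee requires distinct stimuli to have inner product at most $1/\log n$. Here we show that the same synapses support exact counting up to inner product $1-1/\ln n$, with a different linear read-out. For any stream and query fixed in advance, $O(n^2\log n\,\log(1/\delta))$ neurons give the exact count with probability $1-\delta$. We also determine how large the circuit must be. For $N\le n$ stimuli in dimension at least $N$, with inner products at most a fixed $\zeta\in(0,1)$, the smallest size that counts exactly with probability $2/3$ is $\min\{n^2,N^{(1+\zeta)/(1-\zeta)}\}$, up to a factor $n^{o(1)}$. The lower bound covers every sparsity level, every read-out of the weights and the query's projection, and every synapse whose state depends only on how often its neuron has fired.

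---

"Is this yesterday's coffee, or a similar blend?" "Have I met her twice, or her and her sister once each?" Natural stimuli come in families, and a count is useful only if it is credited to the right member.

Dasgupta, Hattori and Navlakha<sup>1</sup> proposed a two-layer circuit for counting, built on earlier models of fly olfaction<sup>2,3</sup>. Each stimulus activates a sparse set of neurons, the synapses of those neurons are incremented, and a decoder averages the active synapses. Their theorems for Gaussian projections assume almost orthogonal stimuli. Their experiments, however, retain pairs with correlation up to 0.8, and they trace much of the observed error to correlated items.

Interference between overlapping codes is an old obstacle to counting<sup>4</sup>. The usual remedy is to make codes so sparse that they seldom collide. For $N$ stimuli with inner products up to $\zeta$, the analysis of Gaussian filters<sup>5,6</sup> puts the cost at about $N^{\alpha}$ neurons, where

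$$\alpha=\frac{1+\zeta}{1-\zeta}.$$

At $\zeta=0.8$, this exponent is 9.

Here we show that collisions can be cancelled at read-out time. We keep the encoder and the plasticity rule, and compare the synapses of neurons that narrowly won the competition with those of neurons that narrowly lost. For every fixed $\zeta<1$, the cost is then nearly quadratic in the length of the stream. We also prove that, up to a factor $n^{o(1)}$, the better of the two strategies is optimal for this circuit.

## Results

We first recall the circuit and its guarantees. We then describe the new read-out and state its accuracy, followed by the matching lower bound. Full proofs are in Supplementary Notes 1–3.

### The Hebbian count sketch and its known guarantees

**Stimulus encoding.** Stimuli are unit vectors in $\mathbb R^d$. The matrix $M$ has $m$ independent rows $\theta_l\sim\mathcal N(0,I_d)$. The code $z(x)\in\{0,1\}^m$ marks the $k$ largest entries of $y=Mx$, and $S(x)$ is the set of these winners.

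**Synapse weight updating.** Weights start at zero, and an observation $v$ adds $z(v)$ to the weight vector $w$. There is no decay. Thus $w_l$ is the number of times neuron $l$ has fired.

**Frequency decoding.** The original decoder returns $\frac1k\sum_{l\in S(x)}w_l$.

Theorem 2′ of ref. 1 assumes exact repetitions and $\zeta\le1/\log n$. It estimates counts up to $f$ within $\pm1$ using $O(n\max(n,f^2)\log(1/\delta))$ neurons, and all counts within $\pm\epsilon n$ using $O(\epsilon^{-3}\log(1/\delta))$ neurons. Theorem 5′ treats an anti-Hebbian variant, which needs $O(N\log(1/\delta))$ neurons when $\zeta\le1/\log N$.

The difficulty with correlated stimuli is real. For $k\le m/2$, presenting one stimulus at inner product $\zeta$ from the query $n$ times biases the average by at least $n\,m^{-1/\alpha-o(1)}$ (Note 2). Keeping this bias below 1 takes $n^{\alpha-o(1)}$ neurons.

### A contrast read-out separates a stimulus from its relatives

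Let $Q$ and $g$ be the standard normal tail function and density. We take $k=m/20$, the sparsity reported for the fly<sup>1</sup>. The competition threshold is then close to $t=Q^{-1}(1/20)\approx1.64$.

Consider the expected weight of a neuron as a function of its input $y_l$ from the query. Each past observation of the query adds a step at $t$. An observation at inner product $\rho\in(-1,1)$ adds approximately the smooth curve $Q\big((t-\rho y_l)/\sqrt{1-\rho^2}\big)$. The count is therefore the height of a jump on a smooth background, and a high-pass filter can measure it.

For a target accuracy $\epsilon$, set

$$L=\ln\frac8\epsilon,\qquad \Omega=\sqrt{4L^2+\frac{2L}{1-\zeta}},\qquad A(u)=e^{-Lu^2}\,\frac1\Omega\int_\Omega^{2\Omega}\cos(\xi u)\,d\xi .$$

The *contrast read-out* is

$$\hat f(x)=\frac1m\sum_{l=1}^m\varphi(y_l)\,w_l,\qquad \varphi(y)=-\frac{A'(y-t)}{g(y)}. \tag{1}$$

The gain $\varphi$ is positive just above the threshold and negative just below it, with decaying oscillations on both sides. The stored weights do not depend on $\epsilon$ or $\zeta$, so both can be chosen at query time.

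### Theoretical analysis of the contrast read-out

We allow noisy repetitions of the query. The remaining observations may be arbitrarily close to one another.

**Assumption 1.** The query $x$ and the $n$ observations are unit vectors chosen independently of $M$. Some $f$ of the observations lie within distance $\eta\le1$ of $x$. Each of the others has inner product at most $\zeta$ with $x$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $0<\epsilon\le1$, $0<\delta\le1/2$ and $0\le\zeta\le1-\epsilon$. Suppose that $k=m/20$ and $m\ge C\epsilon^{-2}\Omega\ln(1/\delta)$. Under Assumption 1, with probability at least $1-\delta$,*

$$|\hat f(x)-f|\le\epsilon n+C\Omega^2\eta^2f .$$

Taking $\epsilon=1/(4n)$ gives exact counts.

**Corollary 2.** *Let $n\ge3$ and $0\le\zeta\le1-1/\ln n$. Suppose Assumption 1 holds with $\eta^2f\le c/\ln^2n$, where $c>0$ is a small absolute constant. With $O(n^2\log n\,\log(1/\delta))$ neurons, $\hat f(x)$ rounds to $f$ with probability at least $1-\delta$.*

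The table compares the guarantees for exact repetitions and $\epsilon\le1/4$.

| Result | Largest inner product | Error | Order of $m/\log(1/\delta)$ |
|---|---|---|---|
| Theorem 2′ of ref. 1 | $1/\log n$ | $\pm1$ | $n\max(n,f^2)$ |
| Corollary 2 | $1-1/\ln n$ | none | $n^2\log n$ |
| Theorem 2′ of ref. 1 | $1/\log n$ | $\pm\epsilon n$ | $\epsilon^{-3}$ |
| Theorem 1 | $1-1/\ln(8/\epsilon)$ | $\pm\epsilon n$ | $\epsilon^{-2}\log(1/\epsilon)$ |

### Two strategies determine the optimal size of the circuit

We now return to the setting of ref. 1, and let the number of distinct stimuli enter the bounds.

**Assumption 2.** There are $N$ unit vectors, chosen independently of $M$, with pairwise inner products at most $\zeta\in(0,1)$. The query and each of at most $n$ observations are exact copies of these vectors. Here $2\le N\le n$.

The first strategy avoids collisions. It combines the minimum read-out of count-min sketches<sup>7,8</sup> with the known filter exponent<sup>5,6</sup>. We include it as a benchmark and do not claim it as new.

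**Proposition 3.** *Under Assumption 2, let $k=\lceil4\ln(2/\delta)\rceil$ and $m\ge2k(30N)^\alpha$. With probability at least $1-\delta$, the count of $x$ equals $\min_{l\in S(x)}w_l$.*

The second strategy is the contrast read-out. One might expect an intermediate sparsity, or a nonlinear decoder, to improve on both. The next theorem rules this out.

**Theorem 4.** *Fix $\zeta\in(0,1)$, any $1\le k\le m$, and a dimension $d\ge N$. Consider any possibly randomized read-out that receives $Mx$, all $m$ weights and the length of the stream. Suppose that, on every instance of Assumption 2, it decides with probability at least $2/3$ whether $x$ has been observed. Then*

$$m\ \ge\ \min\{n^2,N^\alpha\}\cdot\exp\big(-C_\zeta(\ln n)^{3/4}\big),$$

*where $C_\zeta$ depends only on $\zeta$. If $d$ is sufficiently large in terms of $n$ and $\zeta$, this holds even for read-outs that are also given $M$.*

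The theorem applies to any synapse whose state is a possibly random function of its number of activations, because a read-out can simulate that state from $w_l$. This includes the anti-Hebbian rule without decay.

**Corollary 5.** *Fix $\zeta\in(0,1)$ and $d\ge N$. Over all $k$ and all read-outs of $Mx$ and $w$, the least $m$ that gives exact counts with probability $2/3$ under Assumption 2 is*

$$\min\{n^2,N^\alpha\}\cdot n^{\pm o(1)}.$$

This follows from Corollary 2, Proposition 3 and Theorem 4. There are three further consequences.

- When $N=n$, the optimal exponent rises from 1 to 2 as $\zeta$ increases to $1/3$. It then stays at 2.
- For $\zeta\ge1/3$ and $d\ge1/\epsilon$, the power $\epsilon^{-2}$ in Theorem 1 is optimal. To see this, apply Theorem 4 with $n=N=\lfloor1/(3\epsilon)\rfloor$.
- The size linear in $N$ in Theorem 5′ of ref. 1 cannot extend to any fixed $\zeta>0$. Taking $n=\lceil N^\alpha\rceil$ forces $m\ge N^{\alpha-o(1)}$.

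## Discussion

### Summary

Hebbian weights can distinguish stimuli whose codes overlap heavily. The information lies at the boundary between winners and losers, and averaging over the winners discards it.

Recovering it has costs. The read-out needs graded, signed gains and access to neurons that lost the competition. Weights need $\log_2(n+1)$ bits. When $f\le\sqrt n$, Corollary 2 also uses a factor $\log n$ more neurons than Theorem 2′. Our results are asymptotic, and we have not optimized constants or run simulations.

### Experimental questions and testable predictions

Could a circuit compute (1)? Let $R(s)=\frac1m\sum_lw_l\mathbf 1(y_l>s)$ be the summed response at inhibition level $s$. Then $\hat f=\int\varphi'(s)R(s)\,ds$. A downstream neuron could therefore compute the contrast by filtering its input in time while inhibition sweeps through the threshold. This is a hypothesis. It predicts that clamping inhibition would impair familiarity judgments more for similar stimuli than for dissimilar ones.

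### Comparison to prior models

The closest work is ref. 1. We compare with its Gaussian statements, and its supplement also treats more general projections. Sinha and Tosh<sup>9</sup> use the same kind of code to estimate densities and modes. MaxSketch<sup>10</sup> estimates the number of distinct clusters in a noisy stream, assuming inner products of order $1/\log n$ between cluster centers.

Several ingredients of our analysis are classical. Locating jumps by high-pass filtering is standard<sup>11</sup>, and (1) is related to the plain average much as filtered back-projection is to back-projection<sup>12</sup>. Random Fourier features<sup>13</sup> estimate kernel sums at rate $\epsilon^{-2}$ using an encoder designed for that purpose. Schellekens and Jacques<sup>14</sup> pair one nonlinearity for storage with another for queries. The lower bound uses Le Cam's two-point method and the extraction of fair coins from discrete variables<sup>15</sup>. Our contributions are the guarantee for unmodified winner-take-all counts and the matching lower bound.

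### Generality to other circuits

We have not treated the sparse binary projections of the fly. Theorem 4 does not restrict other encoders, or plasticity rules that use feedback or spike timing. It is also not a bound for general data structures, which can store a separate signature and counter for each stimulus.

## References

1. Dasgupta, S., Hattori, D. & Navlakha, S. A neural theory for counting memories. *Nat. Commun.* **13**, 5961 (2022).
2. Dasgupta, S., Stevens, C. F. & Navlakha, S. A neural algorithm for a fundamental computing problem. *Science* **358**, 793–796 (2017).
3. Dasgupta, S., Sheehan, T. C., Stevens, C. F. & Navlakha, S. A neural data structure for novelty detection. *PNAS* **115**, 13093–13098 (2018).
4. Gardner-Medwin, A. R. & Barlow, H. B. The limits of counting accuracy in distributed neural representations. *Neural Comput.* **13**, 477–504 (2001).
5. Christiani, T. A framework for similarity search with space-time tradeoffs using locality-sensitive filtering. *SODA* (2017).
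6. Andoni, A., Laarhoven, T., Razenshteyn, I. & Waingarten, E. Optimal hashing-based time-space trade-offs for approximate near neighbors. *SODA* (2017).
7. Cohen, S. & Matias, Y. Spectral Bloom filters. *SIGMOD* (2003).
8. Cormode, G. & Muthukrishnan, S. An improved data stream summary: the count-min sketch and its applications. *J. Algorithms* **55**, 58–75 (2005).
9. Sinha, K. & Tosh, C. Optimal rates for density and mode estimation with expand-and-sparsify representations. arXiv:2602.06175 (2026).
10. Tsikouras, N., Caramanis, C. & Tzamos, C. MaxSketch: robust distinct counting in streams via random projections. arXiv:2605.15571 (2026).
11. Gelb, A. & Tadmor, E. Detection of edges in spectral data. *Appl. Comput. Harmon. Anal.* **7**, 101–135 (1999).
12. Natterer, F. *The Mathematics of Computerized Tomography* (Wiley, 1986).
13. Rahimi, A. & Recht, B. Random features for large-scale kernel machines. *NIPS* (2007).
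14. Schellekens, V. & Jacques, L. Breaking the waves: asymmetric random periodic features for low-bitrate kernel machines. *Inf. Inference* **11** (2022).
15. McDonald, D. R. On local limit theorem for integer-valued random variables. *Theory Probab. Appl.* **24** (1979).
16. Boucheron, S., Lugosi, G. & Massart, P. *Concentration Inequalities* (Oxford Univ. Press, 2013).
17. O'Donnell, R. *Analysis of Boolean Functions*, Ch. 11 (Cambridge Univ. Press, 2014).

## Supplementary Note 1: Accuracy of the contrast read-out

In this note, $C$ denotes absolute constants, and $\|X\|_r=(\mathbb E|X|^r)^{1/r}$. Ties among the entries of $Mv$ have probability zero and are ignored throughout. Note that $L\ge2$ and $\Omega\ge2L$.

**Lemma 1.** *Let $Y,Y'$ be jointly Gaussian standard normal variables with correlation $\rho$, and put $K(\rho,\tau)=\mathbb E[\varphi(Y)\mathbf 1(Y'\ge\tau)]$.*

1. *Always $|K|\le1$. If $\rho\le\zeta$ and $\tau\ge0$, then $|K|\le e^{-L}$.*
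2. *If $\rho\ge1-\eta^2/2$ with $\eta\le1$, then $|1-K|\le C\Omega^2\big((\tau-t)^2+\eta^2\big)$.*
3. *$\sup|\varphi|\le C\Omega$ and $\mathbb E\varphi(Y)^2\le C\Omega$.*

*Proof.* By the definition of $\varphi$, we have $\mathbb E[\varphi(Y)\mathbf 1(Y\ge a)]=A(a-t)$ and $\mathbb E\varphi(Y)=0$. Hence $K(0,\tau)=0$. For $\rho\ne0$, write $Y'=\rho Y+\sigma Z$, where $\sigma^2=1-\rho^2$ and $Z$ is an independent standard normal variable. Conditioning on $Z$ gives

$$K(\rho,\tau)=\operatorname{sign}(\rho)\,\mathbb EA(U),\qquad U=\frac{\tau-\sigma Z}{\rho}-t. \tag{2}$$

*Part 1.* Since $|A|\le1$, we have $|K|\le1$. For $U\sim\mathcal N(\mu,v)$, completing the square gives

$$\big|\mathbb E\,e^{-LU^2+i\xi U}\big|=\frac1{\sqrt{1+2Lv}}\exp\Big(-\frac{L\mu^2+\xi^2v/2}{1+2Lv}\Big).$$

Substitute $\mu=(\tau-\rho t)/\rho$ and $v=\sigma^2/\rho^2$, and average over $\xi\in[\Omega,2\Omega]$. Since $\Omega^2/(2L)=2L+1/(1-\zeta)$,

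$$|K|\le\exp\Big(-L\,\frac{(\tau-\rho t)^2+\sigma^2/(1-\zeta)+2L\sigma^2}{\rho^2+2L\sigma^2}\Big).$$

If $0<\rho\le\zeta$, then $\sigma^2/(1-\zeta)\ge1\ge\rho^2$. If $\rho<0$, then $(\tau-\rho t)^2\ge\rho^2$, because $\tau\ge0$ and $t\ge1$. In both cases the fraction is at least 1.

*Part 2.* Write $A(u)=e^{-Lu^2}B(u)$. Then $0\le1-B(u)\le2\Omega^2u^2$, so

$$0\le1-A(u)\le(L+2\Omega^2)u^2\le3\Omega^2u^2.$$

Here $\rho\ge1/2$, $\sigma^2\le\eta^2$ and $|\tau-\rho t|\le|\tau-t|+t\eta^2/2$. Thus $\mathbb EU^2\le C((\tau-t)^2+\eta^2)$, and (2) gives the claim.

*Part 3.* Direct integration gives $|uB(u)|\le2/\Omega$. Differentiating under the integral and integrating by parts gives $|B'(u)|\le\min(2\Omega,4/|u|)$. Therefore

$$|A'(u)|\le e^{-Lu^2}\big(\min(2\Omega,4/|u|)+2\big).$$

Also $1/g(t+u)\le Ce^{u^2}$. As $L\ge2$,

$$|\varphi(t+u)|\le Ce^{-u^2}\big(\min(\Omega,1/|u|)+1\big).$$

The right side is at most $C\Omega$, and its square has integral at most $C\Omega$. ∎

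**Proof of Theorem 1.** For an observation $v$, let $\tau_v$ be the $k$th largest entry of $Mv$. Define

$$D_v=\sup_\tau\Big|\frac1m\sum_l\varphi(y_l)\mathbf 1(\theta_l\cdot v\ge\tau)-K(x\cdot v,\tau)\Big|,$$

$$R_v=\sup_\tau\Big|\frac1m\sum_l\mathbf 1(\theta_l\cdot v\ge\tau)-Q(\tau)\Big|.$$

Since $z_l(v)=\mathbf 1(\theta_l\cdot v\ge\tau_v)$, the contribution of $v$ to (1) is within $D_v$ of $K(x\cdot v,\tau_v)$.

*Thresholds.* We have $|Q(\tau_v)-Q(t)|\le R_v$, and $g$ is bounded below on $[t-1,t+1]$. Hence $\min(|\tau_v-t|,1)\le CR_v$. If $|\tau_v-t|\le1$, then $\tau_v\ge0$ and parts 1 and 2 of Lemma 1 apply. Otherwise $R_v$ is at least a positive constant, and we use $|K|\le1$. Summing over the $n$ observations gives

$$|\hat f-f|\le ne^{-L}+C\Omega^2\eta^2f+X,\qquad X=\sum_v\big(D_v+C\Omega^2R_v^2\big). \tag{3}$$

*Fluctuations.* Let $r=\max(2,\ln(1/\delta))$, and let $s_l$ be independent random signs. By symmetrization<sup>16</sup>,

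$$\|D_v\|_r\le\frac2m\Big\|\sup_\tau\Big|\sum_ls_l\varphi(y_l)\mathbf 1(\theta_l\cdot v\ge\tau)\Big|\Big\|_r .$$

Condition on $M$ and sort the neurons by $\theta_l\cdot v$. The supremum is then the maximum of the partial sums of independent centered variables. Doob's inequality bounds its norm by $2\|\sum_ls_l\varphi(y_l)\|_r$.

For independent centered $X_l$ with $|X_l|\le b$, Bernstein's inequality<sup>16</sup> gives $\|\sum X_l\|_r\le C(\sqrt{r\sum\mathbb EX_l^2}+rb)$. By part 3 of Lemma 1,

$$\|D_v\|_r\le C\big(\sqrt{r\Omega/m}+r\Omega/m\big).$$

The Dvoretzky–Kiefer–Wolfowitz inequality, $\Pr(R_v>a)\le2e^{-2ma^2}$, gives $\|R_v^2\|_r\le Cr/m$. Minkowski's inequality requires no independence between observations, and yields

$$\|X\|_r\le Cn\big(\sqrt{r\Omega/m}+r\Omega^2/m\big).$$

The hypothesis $\zeta\le1-\epsilon$ implies $\Omega\le C/\epsilon$. So if the constant in the theorem is large enough, $\|X\|_r\le\epsilon n/(2e)$. Markov's inequality then gives $\Pr(X>\epsilon n/2)\le e^{-r}\le\delta$. Since $e^{-L}=\epsilon/8$, (3) proves the theorem. ∎

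For Corollary 2, take $\epsilon=1/(4n)$. Then $\Omega=O(\log n)$, and the error is below $1/2$ when $c$ is small enough.

## Supplementary Note 2: Read-outs that use only the winners

From here on, put $p=k/m$, $\gamma=1/\alpha$ and $\sigma^2=1-\zeta^2$. Note that $(1-\zeta)^2/\sigma^2=\gamma$. The symbol $t$ is redefined in each argument.

**Proof of Proposition 3.** Let $Q(t)=2p$. For standard normal $Y,Y'$ with correlation $\zeta$, Gaussian hypercontractivity<sup>17</sup> gives $\Pr(Y>t,Y'>t)\le Q(t)^{2/(1+\zeta)}$. Moreover, $\Pr(Y>t\mid Y'>\tau)$ is nondecreasing in $\tau$. Therefore

$$\Pr(Y>t,\ Y'>\tau)\le(2p)^\gamma\big(Q(\tau)+2p\big)\quad\text{for all }\tau. \tag{4}$$

By Slepian's inequality, (4) also holds at every smaller correlation.

By a Chernoff bound, all winners for $x$ have $y_l>t$, except with probability $e^{-k/4}$. If they do and the minimum is wrong, then there are $k$ neurons that each have $y_l>t$ and win for some other stimulus.

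Consider neurons $1,\dots,k$. For each other stimulus $x_j$, let $\tau_j$ be the $k$th largest of $\theta_l\cdot x_j$ over $l>k$. One of the first $k$ neurons can win for $x_j$ only if its input exceeds $\tau_j$. Given the rows $l>k$, the first $k$ rows are independent. By (4), each meets these necessary conditions with probability at most

$$\pi=(2p)^\gamma\sum_j\big(Q(\tau_j)+2p\big).$$

The variable $Q(\tau_j)$ is the $k$th smallest of $m-k$ uniform variables, so

$$\mathbb E\,Q(\tau_j)^k=\prod_{a=0}^{k-1}\frac{k+a}{m-k+1+a}\le(2p)^k.$$

Thus $\|\pi\|_k\le4pN(2p)^\gamma\le4p/30$. A union bound over sets of $k$ neurons gives probability at most $\binom mk\mathbb E\pi^k\le(4e/30)^k\le e^{-k}$. The total failure probability is at most $2e^{-k/4}\le\delta$. ∎

For the rest of the paper, assume $k\le m/2$ and define $t\ge0$ by $Q(t)=p$. Then

$$1/m\le p\le e^{-t^2/2}. \tag{5}$$

Call $u\in\mathbb R^m$ *$s$-regular* if at most $k-1$ entries exceed $t+s$ and at least $k+1$ entries are at least $t-s$.

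**Lemma 2.** *For $s>0$, a standard Gaussian vector is $s$-regular with probability at least $1-5e^{-s^2/8}$.*

*Proof.* We may assume $e^{s^2/8}\ge5$. We use $Q(a+b)\le e^{-b^2/2}Q(a)$ for $a,b\ge0$. By Markov's inequality, the first condition fails with probability at most $mQ(t+s)/k\le e^{-s^2/2}$.

If $t\ge s/2$, the number of entries above $t-s$ is binomial with mean $\mu\ge e^{s^2/8}k\ge2k$. By Chebyshev's inequality, the second condition fails with probability at most $4/\mu\le4e^{-s^2/8}$.

If $t<s/2$, each entry is below $t-s$ with probability at most $e^{-s^2/8}$. Failure requires at least $m/2$ such entries, which has probability at most $2e^{-s^2/8}$. ∎

**The bias of the plain average.** Let the stream be $n$ copies of a vector $v$ with $v\cdot x=\zeta$, and take $s=10$. By Lemma 2 and Markov's inequality, with probability at least $1/2$ both of the following hold: $y=Mx$ is $s$-regular, and $Mv$ is $s$-regular with conditional probability at least $1/2$ given $y$.

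In that case each $l\in S(x)$ has $y_l\ge t-s$. This neuron wins for $v$ whenever $\theta_l\cdot v>t+s$ and at most $k-1$ other inputs exceed $t+s$. These two events are conditionally independent. By (5), the expected output for the unseen query $x$ is at least

$$\frac n4\,Q\Big(\frac{(1-\zeta)t+20}{\sigma}\Big)\ge n\,m^{-\gamma}e^{-O_\zeta(\sqrt{\ln m})}.$$

## Supplementary Note 3: The lower bound

We prove Theorem 4 by building two streams of equal length. They share a background and differ in one observation, which is either $x$ or an orthogonal vector $x'$. We move from $x$ to $x'$ in small steps, and show that the background conceals each step.

### Reductions and parameters

If $k=m$, all codes coincide and the task is impossible. If $m/2<k<m$, replace $M$ by $-M$ and $k$ by $m-k$. This complements every code, and the old weights are determined by the new ones and the stream length. So assume $k\le m/2$.

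We may also assume that $m\le n^2$ and that $n$ is large in terms of $\zeta$. Implied constants below depend only on $\zeta$. Put

$$\lambda=\ln n,\qquad s=\lambda^{1/4},\qquad G=\lceil\lambda^2\rceil,$$

$$\kappa=\exp\big(-\gamma t^2/2-C_1\lambda^{3/4}\big),\qquad J=\lceil100\lambda/\kappa\rceil,$$

where $C_1>0$ depends only on $\zeta$ and is fixed in Step 2. By (5), $t\le2\sqrt\lambda$.

Suppose first that $2GJ\log_2n>N$. Then $e^{\gamma t^2/2}\ge Ne^{-O(\lambda^{3/4})}$. By (5), $m\ge e^{t^2/2}\ge N^\alpha e^{-O(\lambda^{3/4})}$, as required.

From now on, assume $2GJ\log_2n\le N$. Let $D=2^H$ be the largest power of two with $GJD\le n$. Then $1\le H\le\log_2n$ and $D>n/(2GJ)$.

### The two streams

Take orthonormal vectors $x,x'$ and set

$$c_i=\cos\Big(\frac{i\pi}{2G}\Big)x+\sin\Big(\frac{i\pi}{2G}\Big)x',\qquad i=0,\dots,G.$$

For each $i<G$ and each scale $a\in\{0,\dots,H-1\}$, the background contains $J$ stimuli of the form $\zeta c_i+\sigma e$, each presented $2^a$ times. We call these the stimuli of *group $i$*. Every stimulus has its own unit vector $e$, orthogonal to $x$, $x'$ and all the other vectors $e$.

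One stream appends $x$ to the background, and the other appends $x'$. There are $GHJ+2\le N$ stimuli, so the construction fits in dimension $d\ge N$. All pairwise inner products are at most $\zeta$. Both streams have length $GJ(D-1)+1\le n$.

Let $W$ be the weight vector of the background, and let $\mathcal Y=(Mx,Mx')$. Given $\mathcal Y$, the stimuli in group $i$ have independent score vectors

$$u\sim\mathcal N(\zeta Mc_i,\ \sigma^2I_m).$$

Unconditionally, each such $u$ is standard Gaussian. By a union bound, Lemma 2 and Markov's inequality, $\mathcal Y$ has the following properties with probability $1-o(1)$:

- **(a)** Every row of $M$ has a projection of norm at most $3\sqrt\lambda$ onto the span of $x$ and $x'$.
- **(b)** Every $Mc_i$ is $s$-regular.
- **(c)** In each group, the score vector is $s$-regular with conditional probability at least $1/2$.

Fix such a $\mathcal Y$. We claim that, for each $i<G$, the conditional laws satisfy

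$$d_{\rm TV}\big(W+z(c_i),\ W+z(c_{i+1})\big)\le n^{-9}+\frac{\sqrt{2k(1+\lambda)}}{D}. \tag{6}$$

### Proof of the one-step bound

**Step 1: Pairing the neurons.** Write $y=Mc_i$, and let $\tau$ be its $k$th largest entry. By (a), the entries of $Mc_i$ and $Mc_{i+1}$ differ by at most $\Delta=5\lambda^{-3/2}$. So do their $k$th largest entries. Hence every neuron in exactly one of $S(c_i)$ and $S(c_{i+1})$ has $|y_l-\tau|\le2\Delta$. By (b), it also has $|y_l-t|\le s+1$.

The two codes have the same size. We can therefore match $S(c_i)\setminus S(c_{i+1})$ with $S(c_{i+1})\setminus S(c_i)$, forming at most $k$ pairs $(l,l')$.

**Step 2: Finding fair coins.** For a stimulus in group $i$, reveal its unpaired scores and the *unordered* set $\{u_l,u_{l'}\}$ for each pair. This determines which score values are among the top $k$. The orientations of the pairs remain independent. If a pair has values $b>b'$, the log-odds that $u_l=b$ are

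$$\zeta(y_l-y_{l'})(b-b')/\sigma^2.$$

Call the pair *usable* for this stimulus if $b$ is in the top $k$, $b'$ is not, and $b-b'\le3\sqrt\lambda$. For a usable pair, the log-odds have magnitude at most $12\Delta\sqrt\lambda/\sigma^2\le\ln2$. Exactly one of the two neurons fires, and it is $l$ with a probability $q\in[1/3,2/3]$. We may generate this choice by a fair coin with probability $2/3$, and by a coin of bias $3q-1$ otherwise.

To bound the chance that a given pair is usable, consider three independent events:

- Among the other $m-2$ scores, at most $k-1$ exceed $t+s$ and at least $k-1$ are at least $t-s$.
- $u_l\in(t+s,\ t+s+1]$.
- $u_{l'}\in[\zeta t-s-1,\ \zeta t-s)$.

Together, they put $l$ in the top $k$ and $l'$ outside it. They also give $u_l-u_{l'}\le t+2s+2\le3\sqrt\lambda$, so the pair is usable.

The first event has probability at least $1/2$ by (c). Throughout the second interval, $|u_l-\zeta y_l|\le(1-\zeta)t+2s+2$. Throughout the third, $|u_{l'}-\zeta y_{l'}|\le2s+2$. Bounding the Gaussian densities from below, the product of the three probabilities is at least

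$$\exp\big(-\gamma t^2/2-O(st+s^2)\big)=\exp\big(-\gamma t^2/2-O(\lambda^{3/4})\big).$$

Choose $C_1$ so that this is at least $3\kappa/2$. Each stimulus in group $i$ then supplies the given pair with a fair coin with probability at least $\kappa$, independently across stimuli.

Since $J\kappa\ge100\lambda$, a Chernoff bound shows that a given pair has fewer than two fair coins at a given scale with probability at most $n^{-12}$. Thus, except with probability $n^{-9}$, every pair has at least two fair coins at every scale.

**Step 3: Concealing the shift.** On this event, select the first two fair coins for each pair and scale. Condition on all the other randomness in the background. The unpaired weights and the sums $W_l+W_{l'}$ are now fixed.

One fair coin at each scale $2^0,\dots,2^{H-1}$ produces a uniform variable on $\{0,\dots,D-1\}$. Hence, independently across pairs,

$$W_l=\text{constant}+U+U',$$

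where $U$ and $U'$ are independent and uniform on this set. Replacing $z(c_i)$ by $z(c_{i+1})$ leaves the unpaired weights and the pair sums unchanged. Within each pair, it shifts the weight of $l$ by one.

Let $h^2(P,P')=\sum_j(\sqrt{P_j}-\sqrt{P'_j})^2$ be the squared Hellinger distance. The law of $U+U'$ is triangular, with probabilities $1/D^2,\dots,D/D^2,\dots,1/D^2$. Its squared distance from its unit shift is

$$\frac2{D^2}\sum_{j=1}^D\big(\sqrt j-\sqrt{j-1}\big)^2\le\frac2{D^2}\sum_{j=1}^D\frac1j\le\frac{2(1+\lambda)}{D^2}.$$

The quantity $h^2$ is subadditive over independent coordinates, and $d_{\rm TV}\le h$. There are at most $k$ pairs, so averaging over the conditioning proves (6).

### Completing the proof

The query $x$ has count 1 in the first stream and count 0 in the second. A read-out that succeeds with probability $2/3$ on both forces its two input laws to be at total variation distance at least $1/3$. Summing (6) over the $G$ steps gives

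$$\frac13\le o(1)+\frac{G\sqrt{2k(1+\lambda)}}{D}.$$

Since $D>n/(2GJ)$, we obtain $k\ge n^2e^{-\gamma t^2}e^{-O(\lambda^{3/4})}$. By (5),

$$m=\frac kp\ \ge\ n^2\big(e^{\gamma t^2/2}\big)^{\alpha-2}e^{-O(\lambda^{3/4})}.$$

If $\alpha\ge2$, this is at least $n^2e^{-O(\lambda^{3/4})}$. If $\alpha<2$, use $e^{\gamma t^2/2}\le J\le N\le n$ to get

$$m\ge n^2N^{\alpha-2}e^{-O(\lambda^{3/4})}\ge N^\alpha e^{-O(\lambda^{3/4})}.$$

This proves the stated bound.

**Read-outs that know $M$.** Choose each private direction at random as $e=b/\|b\|$. Here the vectors $b$ are independent Gaussians on the orthogonal complement of $x$ and $x'$, with covariance $I/(d-2)$. Let $d\to\infty$ with $m$ and $n$ fixed.

Inner products between background stimuli are at most $\zeta^2+o(1)$ with probability tending to 1, so Assumption 2 holds. Given $M$, the vectors $Mb$ are independent centered Gaussians whose covariance tends in probability to $I_m$. Also $\|b\|\to1$ in probability, so the chance that normalization changes any code tends to 0.

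Consequently, the joint law of $M$ and the codes is within $o(1)$, in total variation, of the law in which each $Me$ is replaced by a fresh standard Gaussian vector. Under that law, the codes depend on $M$ only through $\mathcal Y$, on which the proof has already conditioned. The same bound follows. ∎
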